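# A SIZE–GAP TRADEOFF FOR LINEAR RELAXATIONS OF THE NON-FIXED POINT-TO-POINT CONNECTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson showed that a linear program with exponentially many cut constraints comes within a factor of 2 of optimal for every proper constrained forest problem. We determine, up to polylogarithmic factors, how much of this guarantee a smaller linear program can retain for the non-fixed point-to-point connection problem. We allow arbitrary extra variables, but the constraints may not depend on the edge costs.

On the complete graph with $n/2$ sources and $n/2$ destinations, every such relaxation with $r$ inequalities has integrality gap $\Omega\big(n/(\log^{15}n\,\log(nr))\big)$, even under the triangle inequality. Conversely, for $2\le\alpha\le n$, gap $\alpha$ can be achieved with $2^{O((n/\alpha)\log n)}$ inequalities. Thus a constant gap requires size $2^{n/\mathrm{polylog}\,n}$, and no relaxation of polynomial size improves on the guarantee of the "big-$M$" flow formulation by more than a polylogarithmic factor. The lower bound does not carry over to semidefinite programs: we give one of size $2^{O(\sqrt n\log^2n)}$ with gap at most 2.

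**Key words.** Constrained forest problems, extended formulations, fixed-charge network flow, integrality gap, point-to-point connection

**AMS subject classifications.** 68Q17, 90C05, 90C27

## 1. Introduction.

Let $(V,E)$ be the complete graph on $n=2p$ vertices, divided into a set $C$ of $p$ sources and a set $D$ of $p$ destinations. Write $a(S)=|S\cap C|-|S\cap D|$, and call $S$ *balanced* if $a(S)=0$. For non-negative edge costs $c$, we study the integer program

$$(IP)\qquad\begin{array}{lll}\text{Min}&\sum_{e\in E}c_ex_e&\\ \text{subject to:}&x(\delta(S))\ge1&S\subset V,\ a(S)\ne0\\&x_e\in\{0,1\}&e\in E.\end{array}$$

Here $x(\delta(S))$ is the sum of $x_e$ over the edges between $S$ and $V-S$. A forest is feasible exactly when all its components are balanced. This is the *non-fixed point-to-point connection problem* of Li, McCormick and Simchi-Levi [14]. It is also the undirected, uncapacitated fixed-charge flow problem with unit supplies and demands and no shipping costs.

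Let $(LP)$ be the relaxation in which $x_e\ge0$ replaces integrality. Goemans and Williamson [7] proved that the optimal values satisfy

$$Z^*_{IP}\le(2-\tfrac2n)\,Z^*_{LP},\tag{1}$$

as a case of their theorem on proper constrained forest problems. The program $(LP)$ can be solved in polynomial time [6], but it has exponentially many constraints. If each source has a prescribed destination, the corresponding cut constraints can be replaced by one flow per pair. In the non-fixed case, the natural substitute is a single flow from $C$ to $D$ with capacity $p\,x_e$ on edge $e$. This "big-$M$" formulation guarantees only $x(\delta(S))\ge1/p$, and hence a factor of $n$. Stronger compact formulations of fixed-charge problems have long been studied (see Rardin and Wolsey [17]). We ask whether any of them can come close to (1).

A *linear relaxation of size $r$* is a system of $r\ge1$ linear inequalities and any number of equations, in $x$ and any extra variables. Its projection $K$ onto the $x$ variables must contain the incidence vector of every feasible forest. It has *gap at most $\alpha$* if $\sum c_ex_e\ge Z^*_{IP}/\alpha$ for all $x\in K$ and all non-negative costs obeying the triangle inequality. The same system must serve for all costs, since otherwise the single inequality $\sum c_ex_e\ge Z^*_{IP}$ would do.

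Our main result (Theorem 2.10) is that every linear relaxation of size $r$ and gap at most $\alpha$ satisfies

$$\alpha\log(nr)=\Omega(n/\log^{15}n).$$

The bound uses no complexity assumption. For polynomial size it gives $\alpha=\Omega(n/\log^{16}n)$, although the problem has a combinatorial 2-approximation algorithm [7]. We also show that the tradeoff between $\alpha$ and $\log r$ is tight up to polylogarithmic factors for all $2\le\alpha\le n$. Table 1 summarizes the results.

TABLE 1. *Relaxations of the non-fixed point-to-point connection problem.*

| Relaxation | Gap at most | Size |
|---|---|---|
| $(LP)$ [7] | $2$ | $2^{O(n)}$ |
| Big-$M$ flow | $n$ | $O(n^2)$ |
| Any linear relaxation (Theorem 2.10) | $\alpha$ | at least $2^{\Omega(n/(\alpha\log^{15}n))}/n$ |
| Linear, $2\le\alpha\le n$ (Theorem 3.1) | $\alpha$ | $2^{O((n/\alpha)\log n)}$ |
| Semidefinite (Theorem 4.2) | $2$ | $2^{O(\sqrt n\log^2n)}$ |

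The closest earlier results concern another problem treated in [7], minimum-weight perfect matching. Rothvoß [19] showed that the perfect matching polytope needs exponentially many inequalities. Braun and Pokutta [4] extended his bound to the odd-cut slack matrix increased by any constant below 1, which implies that every constant gap needs exponential size. The semidefinite analogue was proved recently [15]; see also Part [16] for related non-negative rank bounds.

These results rest on parity. In our problem the matchings between $C$ and $D$ form a polytope of polynomial size, and the difficulty must come from edges that carry much flow. For other constraints of big-$M$ type the answer is positive: Bazzi, Fiorini, Huang and Svensson [2] approximate knapsack cover and flow cover inequalities in quasi-polynomial size. We know of no earlier superpolynomial lower bound for point-to-point connection at gap 2 or more.

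Our proof follows the strategy of Chan, Lee, Raghavendra and Steurer [5], which reduces arbitrary relaxations to local reasoning. The main new ingredient is the object that defeats local reasoning. If one unit of flow is fed into a closed network, some node must violate conservation. We construct compatible local distributions on integer flows, with values rarely much larger than $k$, in which the expected number of such nodes is only $O(1/k)$.

Section 2 contains the lower bound, and Section 3 the relaxations that nearly meet it. Section 4 treats general integer supplies and semidefinite relaxations. Section 5 lists some open questions. Logarithms are to base 2, and all implied constants are absolute.

## 2. The Lower Bound.

### 2.1. Description.

We generate unbalanced sets and feasible forests from an auxiliary object. A *circuit* consists of $G$ gates joined by directed wires, with cycles allowed. Each wire has a positive integer weight, and $W$ denotes the total weight. Each gate meets at most five wires. One wire of weight 1, the *input wire*, has a gate at its head only.

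A *state* of a gate assigns a bit to each of its wires, so that the entering wires with bit 1 have the same total weight as the leaving wires with bit 1. The set $Z_g$ of states of gate $g$ contains the all-zero state $0$, and $|Z_g|\le32$. The tail of the input wire always has bit 1. Given a state $z_g$ for every gate, a wire is *broken* if the bits at its two ends differ. Let $\mathrm{brk}(z)$ be the number of broken wires.

Let $m$ be a positive integer with $mW\le p$. For each gate we set aside $m$ disjoint *boxes* of vertices. A box of $g$ contains a *cluster* of $w$ sources for each wire of weight $w$ entering $g$, and a cluster of $w$ destinations for each wire of weight $w$ leaving $g$. One more destination $v^*$ stands for the tail of the input wire. This uses at most $mW$ vertices of each kind.

Let $X$ assign a state $X_{g,j}\in Z_g$ to each box $j$ of each gate $g$. Define $S(X)$ to consist of $v^*$ and all clusters with bit 1. Each box contributes a balanced set, so $a(S(X))=-1$.

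Let $Y$ *select* one box $i_g$ of each gate $g$, and assign a state $Y_{g,j}$ to each other box. It defines a partition of $V$ into parts of three kinds, with empty parts discarded:

1. for each wire, its two clusters in the selected boxes, with $\{v^*\}$ as the tail cluster of the input wire;
2. for each unselected box, the union of the clusters with bit 1 in $Y_{g,j}$;
3. all remaining vertices.

Parts of the first two kinds are balanced, and hence so is the last part. The feasible forest $F(Y)$ consists of a spanning tree of each part. For a part of the first kind, we take a tree on each cluster and one edge between the two clusters.

**OBSERVATION 2.1.** *Suppose that $X_{g,i_g}=z_g$ for every gate, and $X_{g,j}\in\{0,Y_{g,j}\}$ for every unselected box. Then $|F(Y)\cap\delta(S(X))|=\mathrm{brk}(z)$.*

*Proof.* The set $S(X)$ splits no cluster and no part of the second kind, and it misses the last part. It cuts the edge between the two clusters of a wire exactly when the wire is broken. ☐

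A *$d$-local solution* of a circuit, for an integer $2\le d\le G$, gives a probability distribution on the states of each set of at most $d$ gates. These distributions must be compatible under taking marginals. Its *value* is the sum over all wires of the probability that the wire is broken. We first show that a local solution of small value rules out small relaxations, and then construct one.

### 2.2. From Relaxations to Local Solutions.

We show that a small relaxation expresses $\mathrm{brk}-1/\alpha$ as a non-negative combination of conjunctions, in which long conjunctions have little weight. Decompositions of this kind are due to Göös et al. [9] and Kothari, Meka and Raghavendra [13]; see [8, 12, 15] for related techniques. The boxes are in the spirit of the reduction from set disjointness of Raz and Wigderson [18]. We prove directly the version that we need.

Consider one gate with state set $Z$, and drop the index $g$. Choose $Y$ by selecting a box $i$ uniformly, and drawing the $Y_j$, $j\ne i$, independently and uniformly from $Z$. Given $Y$ and $z\in Z$, set $X_i=z$. Independently for each $j\ne i$, set $X_j$ to $0$ or $Y_j$ with equal probability.

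Let $\pi$ be the average of the uniform distribution on $Z$ and the point mass at $0$. If $z$ has law $\pi$, then $X$ has law $\pi^m$. Norms of functions on $Z^m$ are taken in $L^2(\pi^m)$. Put $\lambda=\sqrt{128/m}$.

**LEMMA 2.2.** *For every $w:Z^m\to\mathbb R_+$ there are non-negative functions $w^*$ and $w^z$ ($z\in Z$) of $Y$ such that*

$$\mathbb E[w(X)\mid Y,z]=w^*(Y)+w^z(Y),\qquad\mathbb E\,w^*(Y)^2\le\|w\|^2,\qquad\mathbb E\,w^z(Y)^2\le\lambda^2\|w\|^2.$$

*Proof.* Let $h_Y(z)=\mathbb E[w(X)\mid Y,z]$. Set $w^*(Y)=\min_zh_Y(z)$ and $w^z(Y)=h_Y(z)-w^*(Y)$. Since $0\le w^*(Y)\le\mathbb E_\pi h_Y$, the first bound follows from Jensen's inequality.

Every state has $\pi$-probability at least $1/64$, so $(h_Y(z)-h_Y(z'))^2\le128\operatorname{Var}_\pi h_Y$ for all $z,z'$. It therefore suffices to show that $\mathbb E_Y\operatorname{Var}_\pi h_Y\le\|w\|^2/m$.

Define $T:L^2(\pi)\to L^2(\text{uniform})$ by $(Tu)(y)=(u(y)+u(0))/2$. This map preserves constants and means. If $u$ has mean zero, then

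$$\|Tu\|^2=\tfrac14\operatorname{Var}_{\rm uniform}u\le\tfrac12\|u\|^2.$$

Take the orthogonal decomposition $w=\sum_{J\subseteq[m]}w_J$, where $w_J$ depends only on the coordinates in $J$ and has mean zero in each of them. For fixed $i$, the function $h_Y-\mathbb E_\pi h_Y$ is obtained from $\sum_{J\ni i}w_J$ by applying $T$ in every coordinate except $i$. The images of the $w_J$ remain orthogonal. Hence

$$\mathbb E_Y\operatorname{Var}_\pi h_Y\le\frac1m\sum_J|J|\,2^{1-|J|}\|w_J\|^2\le\frac{\|w\|^2}m.\qquad☐$$

A *partial state* is a vector $\sigma\in\prod_g(Z_g\cup\{*\})$, and $|\sigma|$ is the number of its entries other than $*$. Let $\mathbf 1_\sigma(z)$ be 1 if $z$ agrees with all these entries, and 0 otherwise.

**LEMMA 2.3.** *If $mW\le p$ and there is a linear relaxation of size $r$ and gap at most $\alpha$, then*

$$\mathrm{brk}(z)-\frac1\alpha=\sum_\sigma q_\sigma\mathbf 1_\sigma(z)\quad\text{for all }z,\qquad\text{where }0\le q_\sigma\le(r+1)\,n\,\lambda^{|\sigma|}.$$

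*Proof.* We begin with the factorization argument of Yannakakis [21], in its approximate form [3]. Let $S$ be unbalanced. The costs that are 1 on $\delta(S)$ and 0 elsewhere obey the triangle inequality and have $Z^*_{IP}\ge1$. So $x(\delta(S))\ge1/\alpha$ is valid for $K$.

By Farkas' lemma, the slack of this inequality is a non-negative combination of the constant 1 and the slacks of the $r$ inequalities. Fix values of the extra variables for each feasible forest $F$. We obtain

$$|F\cap\delta(S)|-\frac1\alpha=\sum_{j=0}^ru_j(S)\,v_j(F)\tag{2}$$

with $u_j,v_j\ge0$. The left side is at most $n$, so $(\max u_j)(\max v_j)\le n$ for each $j$.

Given $z$, draw $Y$ and $X$ as above, independently for all gates. We apply Lemma 2.2 to $u_j(S(X))$ one gate at a time. At gate $g$, each function produced so far depends on $Y_1,\dots,Y_{g-1}$ and $X_g,\dots,X_G$. We hold all arguments except $X_g$ fixed, and replace the function by the functions of $Y_g$ that the lemma provides. At the end we have non-negative functions $u_j^\sigma(Y)$ with

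$$\mathbb E[u_j(S(X))\mid Y,z]=\sum_\sigma u_j^\sigma(Y)\,\mathbf 1_\sigma(z).$$

Measure each intermediate function by its mean square, with independent arguments and with each remaining $X_g$ drawn from its law $\pi^m$. A step multiplies the mean square by at most 1 if $\sigma_g=*$, and by at most $\lambda^2$ otherwise. Thus $\mathbb E\,u_j^\sigma(Y)\le\lambda^{|\sigma|}\max u_j$.

Now take expectations in (2) and use Observation 2.1. The lemma follows with $q_\sigma=\sum_j\mathbb E[u_j^\sigma(Y)\,v_j(F(Y))]$. ☐

**LEMMA 2.4.** *Suppose that a circuit has a $d$-local solution of value $\eta$, and that $mW\le p$ for $m=\lceil2^{33}(G/d)^2\rceil$. Then every linear relaxation of size $r$ and gap at most $\alpha$ satisfies*

$$\frac1\alpha\le\eta+(r+1)\,n\,2^{-d}.$$

*Proof.* The functions $\mathbf 1_\sigma$ in which no entry of $\sigma$ is the state $0$ form a basis for the functions of $z$. Define a linear functional $\mathcal L$ on this basis: it is the local probability of $\sigma$ if $|\sigma|\le d$, and zero otherwise. On any function of at most $d$ gates, $\mathcal L$ equals the local expectation. Hence $\mathcal L(\mathrm{brk}-1/\alpha)=\eta-1/\alpha$, and $\mathcal L(\mathbf 1_\sigma)\ge0$ for every $\sigma$ with $|\sigma|\le d$.

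An arbitrary $\mathbf 1_\sigma$ is a signed sum of at most $32^{|\sigma|}$ basis functions, so $|\mathcal L(\mathbf 1_\sigma)|\le32^{|\sigma|}$. For $s>d$, at most $(32eG/d)^s$ partial states have $|\sigma|=s$. Our choice of $m$ gives $1024\,e\lambda G/d\le1/2$. Applying $\mathcal L$ to Lemma 2.3, we obtain

$$\eta-\frac1\alpha\ge-(r+1)\,n\sum_{s>d}2^{-s}.\qquad☐$$

### 2.3. Local Flows on the Hypercube.

Fix integers $b\ge9$ and $k\ge2$, and put $N=2^b$ and $\theta=1/k$. Let $L$ be an integer, larger than a suitable absolute constant, with $kN\le2^{L/3}$.

Let $H$ be the $b$-dimensional hypercube with its edges oriented arbitrarily. We call its $N$ vertices *nodes*. A *flow* is any vector $\varphi\in\mathbb Z^{E(H)}$. The origin $o$ receives one extra unit from outside. A node *leaks* if its inflow, counting this unit, differs from its outflow. Every flow has a leak.

The *route* from $u$ to $v$ is the path that corrects the coordinates in increasing order. Let $P_v$ be the unit flow along the route from $o$ to $v$; it leaks only at $v$. Let $\Gamma$ be the set of two-dimensional faces of $H$. We view each $\gamma\in\Gamma$ as a unit circulation around a square.

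The idea of the construction is as follows. A sum of $j$ independent flows $kP_v$, with $v$ uniform, carries $jk$ units out of $o$ and delivers them to at most $j$ nodes. We would like to take $j=1/k$. Fractional counts of this kind appear in Grigoriev's lower bound for the knapsack problem [10]. Here the fractional convolution power must also produce integer flows with non-negative probabilities. We make it well defined by adding a very smooth random circulation. We then cover its negative part by a true distribution of mass $O(1/k)$.

As in classical smoothing arguments, we use a kernel whose Fourier transform has compact support. Put $\kappa=1/(100kb^2)$.

**LEMMA 2.5.** *There are an integer $M=O(kb^2L)$ and an entire function $\omega$, positive and $O(x^{-2})$ on the real line, such that*

*(a) $\sum_{h\in\mathbb Z}\omega(h)=1$ and $\sum_{|h|>5M}\omega(h)\le10M2^{-L}$;*

*(b) $|\omega^{(j)}(x)|\le\kappa^j\omega(x)$ for all real $x$ and all $j\ge0$;*

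*(c) $\hat\omega(t)=\int\omega(x)e^{ixt}dx$ vanishes for $|t|>\kappa$.*

*(The constant in $O(x^{-2})$ may depend on the parameters.)*

*Proof.* Let

$$\omega_0(x)=\int_{-1}^1(1-|t|)^2e^{ixt}\,dt=\frac{4(x-\sin x)}{x^3}.$$

Then $\omega_0(0)=2/3$, $\omega_0(x)\le8/x^2$, and $\omega_0(x)=\Omega(1/(1+x^2))$.

For $j\ge1$, the function $t^j(1-|t|)^2$, extended by zero outside $[-1,1]$, is continuous, and its derivative has total variation $O(j^2)$. Two integrations by parts give $|\omega_0^{(j)}(x)|=O(j^2/(1+x^2))$. So there is an absolute integer $K_0\ge1$ with $|\omega_0^{(j)}|\le K_0^j\omega_0$ for all $j$.

Set $M=K_0L/\kappa$. Let $\omega(x)$ be $\omega_0(x/M)^L$ divided by the sum of this function over the integers. The Leibniz rule gives (b). The transform is supported in $[-L/M,L/M]$, which gives (c).

The normalizing sum is at least $(2/3)^L$. Since $\omega_0(x)\le1/3$ for $|x|\ge5$,

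$$\sum_{|h|>5M}\omega_0(h/M)^L\le3^{1-L}\sum_{|h|>5M}\frac{8M^2}{h^2}\le10M3^{-L}.$$

This proves (a). ☐

For $h\in\mathbb R^\Gamma$ put $\boldsymbol\omega(h)=\prod_\gamma\omega(h_\gamma)$. The *noise* $\nu$ is the law of the circulation $\sum_\gamma h_\gamma\gamma$, where $h\in\mathbb Z^\Gamma$ has probability $\boldsymbol\omega(h)$.

For a real power series $\Psi=\sum_{\mathbf j}\psi_{\mathbf j}s^{\mathbf j}$ in variables $(s_\gamma)_{\gamma\in\Gamma}$, define

$$\|\Psi\|=\sum_{\mathbf j}|\psi_{\mathbf j}|\,\kappa^{|\mathbf j|}.$$

This norm is submultiplicative. When it is finite, substitute $-\partial/\partial h_\gamma$ for $s_\gamma$, apply the resulting operator to $\boldsymbol\omega$, and restrict to $\mathbb Z^\Gamma$. Let $\Psi\cdot\nu$ be the image of this signed measure under $h\mapsto\sum h_\gamma\gamma$.

The Fourier transform of a signed measure $\mu$ on flows is $\hat\mu(\xi)=\sum_\varphi\mu(\varphi)e^{i\langle\xi,\varphi\rangle}$, for $\xi\in\mathbb R^{E(H)}$. Let $t_\gamma(\xi)\in(-\pi,\pi]$ be congruent to $\langle\xi,\gamma\rangle$ modulo $2\pi$. Call $\xi$ *flat* if $|t_\gamma(\xi)|\le\kappa$ for all $\gamma$.

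**LEMMA 2.6.** *Let $\|\Psi\|<\infty$.*

*(a) $|\Psi\cdot\nu|\le\|\Psi\|\,\nu$ pointwise.*

*(b) For $\beta\in\mathbb Z^\Gamma$, the measure $e^{\langle\beta,s\rangle}\cdot\nu$ is the translate of $\nu$ by $\sum_\gamma\beta_\gamma\gamma$.*

*(c) The transform of $\Psi\cdot\nu$ at $\xi$ is $\Psi(it(\xi))\,\hat\nu(\xi)$ if $\xi$ is flat, and zero otherwise.*

*Proof.* Part (a) follows term by term from Lemma 2.5(b), which also gives absolute convergence. Part (b) holds because Taylor's formula turns $\boldsymbol\omega(h)$ into $\boldsymbol\omega(h-\beta)$. For (c), Poisson summation and Lemma 2.5(c) give

$$\sum_{h\in\mathbb Z}(-1)^j\omega^{(j)}(h)\,e^{iht}=(it)^j\hat\omega(t)\qquad(|t|\le\pi).$$

Multiply these identities over $\gamma$, and sum over the monomials of $\Psi$. ☐

Put $d=\lfloor N/(16(b+1))\rfloor$, so that $d\ge2$. For a set $U$ of at most $d$ nodes, let $E(U)$ be the set of edges with at least one end in $U$. Given a node $u$, call $v$ *clear* if the route from $u$ to $v$ avoids $U$. Call $u$ a *base* for $U$ if at least $15N/16$ nodes are clear. A base lies outside $U$, and is also a base for every subset of $U$.

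**LEMMA 2.7.** *Every set $U$ of at most $d$ nodes has a base. For every base $u$ and every clear node $v$, there is $\beta_v\in\mathbb Z^\Gamma$ with $\|\beta_v\|_1\le5b^2$ such that $P_v-P_u$ agrees with $\sum_\gamma\beta_{v,\gamma}\gamma$ on $E(U)$.*

*Proof.* Choose $u$ and $v$ independently and uniformly. The node reached after correcting the first $i$ coordinates is uniform, for each $0\le i\le b$. So the route meets $U$ with probability at most $(b+1)|U|/N\le1/16$, and some $u$ is a base.

Now consider the closed walk that follows $P_v$, then the route from $u$ to $v$ backwards, and then $P_u$ backwards. Its flow agrees with $P_v-P_u$ on $E(U)$ when $v$ is clear. The walk has at most $3b$ steps, so we can sort its steps by coordinate with at most $5b^2$ adjacent exchanges. Each exchange changes the flow by $\pm\gamma$ for one square $\gamma$. The sorted walk uses each coordinate an even number of times in succession, so its flow is zero. ☐

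Let $R$ be the least power of two exceeding $1+2kL+5Mb$. Then $R=O(kL^4)$. A node is *faulty* if it leaks, or if one of its edges has $|\varphi_e|\ge R$. We now come to the main step.

**LEMMA 2.8.** *There are probability distributions $\mu_U$ on $\mathbb Z^{E(U)}$, for all $|U|\le d$, that are compatible under taking marginals and satisfy*

$$\sum_v\mu_{\{v\}}(v\text{ is faulty})\le26/k.$$

*Proof.* We first define a true distribution $\rho$ on flows. Choose $J\ge0$ with probability $\frac13(\frac23)^J$. Choose nodes $w,v_1,v'_1,\dots,v_J,v'_J$ independently and uniformly, and add independent noise to

$$P_w+k\sum_{i=1}^J(P_{v_i}-P_{v'_i}).$$

The expected number of leaks under $\rho$ is at most $1+2\,\mathbb EJ=5$.

Fix $U$ and a base $u$. From now on, each measure is replaced by its marginal on $E(U)$. We write $[\varphi]$ for the point mass at $\varphi$, and $*$ for convolution. For $q\in\{1,k,-k\}$ let

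$$A_q=\frac1N\sum_{v\text{ clear}}[q(P_v-P_u)],\qquad\Psi_q=\frac1N\sum_{v\text{ clear}}e^{q\langle\beta_v,s\rangle},$$

and let

$$Q=\frac1N\sum_{v\text{ not clear}}[k(P_v-P_u)].$$

The measure $Q$ has mass at most $1/16$. Since $|q|\,\kappa\|\beta_v\|_1\le1/20$, we have

$$\|\Psi_q-1\|\le\tfrac1{16}+(e^{1/20}-1)\le\tfrac18.$$

Lemmas 2.6 and 2.7 therefore give

$$A_q*\nu=\Psi_q\cdot\nu\ge\tfrac78\,\nu.\tag{3}$$

Define real powers of $\Psi_k$ by the binomial series in $\Psi_k-1$. Then $\|\Psi_k^\theta-1\|<1$, and $\|\Psi_k^{\theta-j}\|\le(8/7)^j$ for $j\ge1$. Set

$$\tau_U=\sum_{j\ge0}\binom\theta j\,[P_u]*Q^{*j}*(\Psi_k^{\theta-j}\cdot\nu),\qquad\mu_U=\frac{\tau_U+2\theta\rho}{1+2\theta}.\tag{4}$$

The series converges in total variation, since $|\binom\theta j|\le\theta$ for $j\ge1$. We check the three required properties in turn.

*Compatibility.* Let $\xi$ be supported on $E(U)$, and put $\chi_v=e^{i\langle\xi,P_v\rangle}$. If $\xi$ is not flat, then $\hat\tau_U(\xi)=0$. Suppose that it is flat, and write $t=t(\xi)$. For clear $v$, Lemma 2.7 gives

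$$\chi_v/\chi_u=e^{i\langle\beta_v,t\rangle},\qquad|\langle\beta_v,t\rangle|\le\frac1{20k}.\tag{5}$$

It follows that

$$\Psi_k(it)+\hat Q(\xi)=\Lambda_u,\qquad\text{where}\quad\Lambda_u=\frac1N\sum_{\text{all }v}(\chi_v/\chi_u)^k.$$

Here $|\Psi_k(it)-1|\le1/8$ and $|\hat Q(\xi)|\le1/16$. By Lemma 2.6(c) and the binomial theorem,

$$\hat\tau_U(\xi)=\hat\nu(\xi)\,\chi_u\,\Lambda_u^\theta,\tag{6}$$

with the principal branch of the power.

We claim that (6) does not depend on the base. Let $u'$ be another base for $U$. Some node is clear for both bases, so (5) gives $\chi_{u'}=e^{i\psi}\chi_u$ with $|\psi|\le1/(10k)$. Then $\Lambda_u=e^{ik\psi}\Lambda_{u'}$. Both $\Lambda_u$ and $\Lambda_{u'}$ lie within $3/16$ of 1, and $|k\psi|\le1/10$, so their principal arguments differ by exactly $k\psi$. Since $k\theta=1$, we get $\chi_u\Lambda_u^\theta=\chi_{u'}\Lambda_{u'}^\theta$, as claimed.

For $U'\subseteq U$ we may thus use the same base for both sets. By (6), the transforms of $\tau_U$ and $\tau_{U'}$ agree at every $\xi$ supported on $E(U')$. So $\tau_{U'}$ is a marginal of $\tau_U$, and the same holds for $\mu_{U'}$ and $\mu_U$. Taking $\xi=0$ shows that $\tau_U$ and $\mu_U$ have mass 1.

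*Non-negativity.* Let

$$\Sigma=\sum_{j\ge1}(8/7)^j\,[P_u]*Q^{*j}*\nu.$$

By Lemma 2.6(a), the term $j=0$ of $\tau_U$ lies between $0$ and $2[P_u]*\nu$. The sum of the other terms is at most $\theta\Sigma$ in absolute value.

We compare $\Sigma$ with $\rho$. Before the noise is added, a sample of $\rho$ equals

$$P_u+(P_w-P_u)+\sum_ik(P_{v_i}-P_u)-\sum_ik(P_{v'_i}-P_u).$$

Keep only the outcomes in which $w$ and all the $v'_i$ are clear, and exactly $j\ge1$ of the $v_i$ are not clear. Repeated use of (3) gives

$$\begin{aligned}\rho&\ge\sum_{j\ge1}\sum_{J\ge j}\tfrac13\left(\tfrac23\right)^J\binom Jj\,[P_u]*Q^{*j}*A_1*A_k^{*(J-j)}*A_{-k}^{*J}*\nu\\&\ge\sum_{j\ge1}\tfrac13\left(\tfrac78\right)^{1-j}\Big(\sum_{J\ge j}\binom Jj\left(\tfrac{49}{96}\right)^J\Big)[P_u]*Q^{*j}*\nu\\&\ge\tfrac7{12}\,\Sigma.\end{aligned}$$

The last step uses $49/96\ge1/2$ and $\sum_J\binom Jj2^{-J}=2$. Hence $\theta\Sigma\le2\theta\rho$, and

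$$0\le\mu_U\le2[P_u]*\nu+4\theta\rho.\tag{7}$$

*Faults.* Each edge lies in fewer than $b$ squares. So if $J\le L$ and all $|h_\gamma|\le5M$, then every edge has $|\varphi_e|<R$. Under either $\rho$ or $[P_u]*\nu$, this fails with probability at most

$$(2/3)^L+b^2N\cdot10M2^{-L}\le\theta/N,$$

because $kN\le2^{L/3}$ and $L$ is large.

Apply (7) with $U=\{v\}$. Under $[P_u]*\nu$ only the base $u$ leaks, and $u\ne v$. Summing over $v$, the total fault probability is at most $2\theta+4\theta(5+\theta)\le26\theta$. ☐

### 2.4. Completing the Proof.

It remains to express flow conservation by gates with at most five wires.

**LEMMA 2.9.** *For the parameters of Section 2.3, there is a circuit with $G=O(NL^2)$ gates and total weight $W=O(NkL^6)$ that has a $d$-local solution of value $O(L^2/k)$.*

*Proof.* We build a module of gates for each node. For each edge of $H$ and each of its two directions, we run wires of weights $1,2,4,\dots,R/2$ between the two modules. They will carry the positive and negative parts of the flow in binary. The input wire enters the module of $o$.

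Within a module, we add up the entering wires as follows. For $i=0,1,2,\dots$, as long as at least two wires of weight $2^i$ have no gate at their head, feed three of them (or two, if only two remain) into a new gate. This gate has one leaving wire of weight $2^i$ and one of weight $2^{i+1}$. At the end, at most one wire of each weight remains. We treat the leaving wires of the module in the same way, with directions reversed. Finally, for each weight, we attach the at most two remaining wires of that weight to one more gate.

Suppose that stage $i$ begins with $n_i$ wires of weight $2^i$. It creates $\lfloor n_i/2\rfloor$ gates. We have $n_i\le b+1+n_{i-1}/2$ if $2^i<R$, and $n_i\le n_{i-1}/2$ otherwise. So $n_i\le2(b+1)$ and $2^in_i\le(b+1)R$. There are therefore $O(L)$ stages, each with $O(b)$ gates and wires of total weight $O(bR)$. This gives the bounds on $G$ and $W$.

The flow on the edges at a node $v$ now determines states for its module. If $v$ is not faulty, we give the external wires their binary digits, give the input wire (if $v=o$) the bit 1, and compute all sum and carry bits. Inflow and outflow have the same binary expansion, so the last gates also receive valid states. If $v$ is faulty, all gates of its module receive the state $0$.

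Any $d$ gates lie in at most $d$ modules, so Lemma 2.8 yields a $d$-local solution. A wire inside a module is never broken. Any other wire can be broken only if it meets the module of a faulty node. Each module meets $O(L^2)$ such wires, so the value is $O(L^2/k)$. ☐

**THEOREM 2.10.** *Every linear relaxation of $(IP)$ of size $r$ and gap at most $\alpha$ satisfies*

$$\alpha\log(nr)=\Omega\left(\frac n{\log^{15}n}\right).$$

*Hence constant gap requires size $2^{\Omega(n/\log^{15}n)}$, and polynomial size forces gap $\Omega(n/\log^{16}n)$.*

*Proof.* Since $\alpha\ge1$, we may assume that $n$ is large. Let $L=\lceil3\log n\rceil$. The circuit of Lemma 2.9 has $G/d=O(L^3)$, so Lemma 2.4 uses $m=O(L^6)$. Thus there are constants $C_1,C_2\ge1$ with

$$\eta\le C_1L^2/k,\qquad mW\le C_2NkL^{12}.$$

Take $k=\lceil2C_1\alpha L^2\rceil$. If $2^9C_2kL^{12}>p$, then $\alpha=\Omega(n/L^{14})$ and we are done. Otherwise, let $N$ be the largest power of two with $C_2NkL^{12}\le p$. Then $N\ge2^9$ and $\alpha\le kN\le n\le2^{L/3}$, so the assumptions of Section 2.3 hold.

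Since $\eta\le1/(2\alpha)$, Lemma 2.4 gives $2^d\le2\alpha(r+1)n$, and hence $d=O(\log(nr))$. On the other hand, $d=\Omega(N/L)=\Omega(n/(\alpha L^{15}))$. ☐

The proof uses only the costs defined by single cuts. It also applies to systems that contain only the minimal feasible forests. Indeed, adding the non-negative orthant to $K$ takes $|E|$ more inequalities and does not change the gap.

## 3. Relaxations that Nearly Meet the Bound.

The big-$M$ formulation needs large capacities because a tree may be large. We reduce them by guessing a few vertices that cut the trees into small pieces.

**THEOREM 3.1.** *For $2\le\alpha\le n$, there is a linear relaxation of $(IP)$ of size $2^{O((n/\alpha)\log n)}$ whose gap is at most $\alpha$, for all non-negative costs.*

*Proof.* Let $t=\lfloor\alpha/2\rfloor$. A *pattern* $\mathcal T$ is a family of disjoint nonempty vertex sets of total size at most $n/t$. There are $n^{O(n/t)}$ patterns. Let $K_{\mathcal T}$ be the set of $x\in[0,1]^E$ such that:

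(i) any two vertices in the same member of $\mathcal T$ can be joined by a unit flow with capacities $x_e$;

(ii) there is a flow with capacities $t\,x_e$ whose net outflow is $a(T)$ from each $T\in\mathcal T$, and $a(\{v\})$ from each vertex $v$ outside these sets.

Each $K_{\mathcal T}$ has a formulation of polynomial size. By the theorem of Balas [1], the convex hull of a union of polytopes with formulations of sizes $r_i$ has a formulation of size at most $\sum(r_i+1)$. So the convex hull $K$ of all the $K_{\mathcal T}$ has the stated size.

Let $x\in K_{\mathcal T}$, and let $S$ be unbalanced. If $S$ splits a member of $\mathcal T$, then $x(\delta(S))\ge1$ by (i). Otherwise the flow in (ii) has net outflow $a(S)\ne0$ from $S$, and $x(\delta(S))\ge1/t$. Hence $tx$ is feasible for $(LP)$ for every $x\in K$. By (1), the gap is at most $2t\le\alpha$.

We must still show that $K$ contains every feasible forest $F$. Root its trees. Repeatedly choose a deepest vertex whose remaining subtree has more than $t$ vertices, put it in a set $B$, and discard that subtree. Then $|B|\le n/t$, and each component of $F-B$ has at most $t$ vertices. Let $\mathcal T$ consist of the nonempty intersections of $B$ with the trees of $F$. Condition (i) holds.

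A component of $F-B$ is either a whole tree of $F$ or adjacent to a vertex of $B$. In the first case it is balanced, and we route its supplies and demands internally. In the second case we route them to one adjacent vertex of $B$. No edge carries more than $t$ units. Since each tree is balanced, the net outflow from each $T\in\mathcal T$ is $a(T)$. Thus (ii) holds as well. ☐

## 4. Extensions.

### 4.1. Integer Supplies.

In the general fixed-charge problem each vertex has an integer supply $a_v$, with $\sum_va_v=0$. We define $(IP)$ and its relaxations as before, using $a(S)=\sum_{v\in S}a_v$. When supplies are written in binary, even a polynomial gap is out of reach.

**THEOREM 4.1.** *For all large $n$, there are supplies of $O(n^{1/10})$ bits on the complete graph with $n$ vertices such that every linear relaxation of size $r$ and gap at most $\alpha$ has $\alpha r\ge2^{\Omega(n^{1/10})}$.*

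*Proof.* In Section 2.1, replace each cluster by one vertex with the same total supply. Add one vertex to make the supplies sum to zero, and give all unused vertices supply zero. The proof of Lemma 2.4 is unchanged, except that the condition $mW\le p$ becomes $5mG+2\le n$.

For the circuit of Lemma 2.9 we have $mG=O(NL^8)$. Let $N$ be the power of two in $(L^2/2,L^2]$, and let $k=\lfloor2^{L/3}/N\rfloor$. The condition then holds for some $L=\Theta(n^{1/10})$, and all supplies have $O(L)$ bits. Moreover, $\eta=2^{-\Omega(L)}$ and $d\ge L$. Lemma 2.4 gives $1/\alpha\le r\,2^{-\Omega(L)}$. ☐

### 4.2. Semidefinite Relaxations.

We return to unit supplies. A *semidefinite relaxation* may also require matrices of extra variables to be positive semidefinite. Its size is the number of inequalities plus the sum of the orders of these matrices.

Kaniewski, Lee and de Wolf [11] used quantum search to approximate the entries of the matching slack matrix with subexponential semidefinite rank. We use the polynomial form of their idea. In our problem, the weak big-$M$ inequality removes the error altogether.

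**THEOREM 4.2.** *There is a semidefinite relaxation of $(IP)$ of size $2^{O(\sqrt n\log^2n)}$ that implies every constraint of $(LP)$. Hence its gap is at most $2-\frac2n$.*

*Proof.* Fix a feasible forest $F$ and an integer $j\ne0$. Let $s\in\{0,1\}^V$ range over the incidence vectors of the sets $S$ with $a(S)=j$, and put

$$y=|F\cap\delta(S)|=\sum_{uv\in F}(s_u-s_v)^2.$$

We show that, on these vectors, $y-1$ is a sum of squares of polynomials of degree $O(\sqrt n\log n)$.

A non-negative function of at most four Boolean variables is the square of a polynomial of degree at most four. Each of $y$, $n-y$ and $y(y-1)$ is a sum of such functions. The same holds for $py-1$. To see this, let $\psi$ be the flow on $F$ that meets the supplies and demands, so that $|\psi_{uv}|\le p$. Then

$$py-1=\sum_{uv\in F}\Big(p(s_u-s_v)^2-\frac{\psi_{uv}}j(s_u-s_v)\Big),$$

and every term is non-negative.

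Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set

$$q(y)=T_\ell\Big(\frac{n+1-2y}{n-1}\Big)\Big/\,T_\ell\Big(\frac{n+1}{n-1}\Big).$$

For a suitable $\ell=O(\sqrt n\log n)$, we have $q(0)=1$, $|q|\le1$ on $[0,1]$, and $|q|\le n^{-2}$ on $[1,n]$. Since $q(0)=1$, the expression

$$B(y)=\frac{1-(py-1)(y-1)q(y)^2}y$$

is a polynomial. Its numerator is non-negative on each of $[0,1/p]$, $[1/p,1]$ and $[1,n]$, so $B\ge0$ on $[0,n]$.

By the theorem of Lukács [20, §1.21], such a polynomial has the form $B_0^2+y(n-y)B_1^2$ or $yB_0^2+(n-y)B_1^2$, where $B_0$ and $B_1$ have degree at most $\deg B$. Products of sums of squares are sums of squares, so our claim follows from the identity

$$y-1=y(y-1)B(y)+(py-1)(y-1)^2q(y)^2.$$

Let $\mathbf v(S)$ list the values at $s$ of all monomials up to the degree just obtained. It has $2^{O(\sqrt n\log^2n)}$ entries. The relaxation consists of $x\ge0$, a positive semidefinite matrix $Q_j$ for each $j$ with $0<|j|\le p$, and the equations

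$$x(\delta(S))-1=\mathbf v(S)^{\mathsf T}Q_{a(S)}\mathbf v(S)\qquad\text{for all unbalanced }S.$$

These equations imply the constraints of $(LP)$. Each feasible forest satisfies them when the $Q_j$ are the Gram matrices of its sums of squares. After dependent equations are removed, the number of equations also obeys the stated bound. ☐

## 5. Concluding Remarks.

The guarantee of Goemans and Williamson holds for point-to-point connection whether or not the destinations are fixed. For linear programs with cost-independent constraints, the two versions are far apart. Polynomial size gives gap 2 in the fixed case, while in the non-fixed case the best gap at polynomial size lies between $\Omega(n/\log^{16}n)$ and $n$.

We have not tried to optimize the power of the logarithm, and it would be interesting to know whether gap $\alpha$ requires size $2^{\Omega(n/\alpha)}$. We have also proved no lower bound for semidefinite relaxations. Theorem 4.2 shows that the exponent in such a bound, at gap 2, cannot much exceed $\sqrt n$.

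## REFERENCES

[1] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Applied Mathematics, 89 (1998), pp. 3–44.

[2] A. Bazzi, S. Fiorini, S. Huang, and O. Svensson, *Small extended formulation for knapsack cover inequalities from monotone circuits*, arXiv:1609.03737, 2016.

[3] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research, 40 (2015), pp. 756–772.

[4] G. Braun and S. Pokutta, *The matching problem has no fully-polynomial size linear programming relaxation schemes*, arXiv:1403.6710, 2014.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, Journal of the ACM, 63 (2016).

[6] H. N. Gabow, M. X. Goemans, and D. P. Williamson, *An efficient approximation algorithm for the survivable network design problem*, Mathematical Programming, 82 (1998), pp. 13–40.

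[7] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM Journal on Computing, 24 (1995), pp. 296–317.

[8] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM Journal on Computing, 47 (2018), pp. 241–269.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing, 45 (2016), pp. 1835–1869.

[10] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Computational Complexity, 10 (2001), pp. 139–154.

[11] J. Kaniewski, T. Lee, and R. de Wolf, *Query complexity in expectation*, in Proceedings of the 42nd International Colloquium on Automata, Languages, and Programming, 2015.

[12] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300, 2026.

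[13] P. K. Kothari, R. Meka, and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, in Proceedings of the 49th Annual ACM Symposium on Theory of Computing, 2017.

[14] C.-L. Li, S. T. McCormick, and D. Simchi-Levi, *The point-to-point delivery and connection problems: Complexity and algorithms*, Discrete Applied Mathematics, 36 (1992), pp. 267–292.

[15] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math, 2026.

[16] F. Part, *Nonnegative rank bounds for the algebraic monotone calculus*, arXiv:2611.01055, 2026.

[17] R. L. Rardin and L. A. Wolsey, *Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems*, European Journal of Operational Research, 71 (1993), pp. 95–109.

[18] R. Raz and A. Wigderson, *Monotone circuits for matching require linear depth*, Journal of the ACM, 39 (1992), pp. 736–744.

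[19] T. Rothvoß, *The matching polytope has exponential extension complexity*, Journal of the ACM, 64 (2017).

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[21] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, 43 (1991), pp. 441–466.
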